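\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\bf Uncertain inspection dates and nonparametric estimation of a deteriorating system under condition-based maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a maintenance log reveals about the laws of the time to damage and of the time from damage to failure, with no parametric assumption. The model is identifiable if and only if the time between inspections is non-arithmetic. If this time may deviate from a fixed period by at most $h$, the minimax rate for both laws, with $m$ derivatives and an observation time $t$, is $(\log t/t)^{m/(2m+1)}+\min(1,1/(h\sqrt t))$. Independent uniform deviations attain this rate and no adaptive policy improves on it. We also prove a Central Limit Theorem and give an exact identifiability criterion for periodic inspections.
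\end{abstract}

\section{Introduction}

A failure is often preceded by hidden damage which an inspection can reveal. How often to inspect then depends on two laws: that of the time from repair to damage, and that of the time from damage to failure. This is the delay-time model of maintenance theory (see \cite{CW} and the survey \cite{Wang}). It is also the basic model of screening for a chronic disease \cite{ZF}. Neither time is ever observed, and both laws are usually taken in parametric families (see \cite{BW} for maximum likelihood, and \cite{Soares} for a recent study of identifiability in screening). Briand, Id\'ee and Labart \cite{BIL} consider perfect repairs and uncertain inspection dates, modelled by a renewal process. They estimate one parameter of each law from the numbers of repairs, failures and inspections, and prove a Central Limit Theorem (CLT). In their examples, inspections of period $c$ and inspections with gaps uniform on $[c-h,c+h]$ give about the same accuracy.

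We keep their model, remove the parametric assumptions, and ask what can be learned from the complete log. The uncertainty on the dates then becomes decisive. The model is identifiable exactly when the law of the gaps is non-arithmetic (Theorem \ref{thm:id}). Our main result, Theorem \ref{thm:minimax}, makes this quantitative. For distribution functions with $m$ derivatives, and uniformly in $h\in[0,c/2]$, the optimal error in supremum norm at time $t$ has order
\begin{equation}\label{eq:rate}
\varrho(t,h)=\Big(\frac{\log t}{t}\Big)^{\frac{m}{2m+1}}+\min\Big(1,\frac1{h\sqrt t}\Big).
\end{equation}
The optimum is taken over all estimators and all adaptive policies with gaps in $[c-h,c+h]$. Our estimator of the law of the time from damage to failure is an explicit ratio, and it satisfies a CLT (Theorem \ref{thm:clt}). For periodic inspections, we show that a gamma time to damage gives an identifiable model if and only if its shape is not an integer (Theorem \ref{thm:families}). The laws used in the examples of \cite{BIL} are thus among the exceptions. However, up to a factor $t^{o(1)}$, the second term of \eqref{eq:rate} is unavoidable near every gamma, Weibull or lognormal law (Theorem \ref{thm:local}).

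Nonparametric likelihood methods for a censored onset followed by a second event go back to \cite{DL} and \cite{GL}, and were applied to screening in \cite{ES}. Identifiability for a related form of double censoring is discussed in \cite{JMV}. The closest results on rates that we know of are those of Groeneboom \cite{Gro} (see also \cite{GJ}), who obtains cube-root and kernel-type limit laws for an incubation time. There the onset is assumed to be uniform on its censoring interval. Here its law is unknown, which is the source of both the loss of identifiability and the second term of \eqref{eq:rate}. Several ideas come from other fields. Random sampling is a classical remedy for aliasing \cite{SS}. Our ratio is a local instrumental variable estimator in the spirit of \cite{HV}, the instrument being the inspection date, and derivatives are removed by integration by parts as in \cite{PSS}. Our counterexample uses a law with the almost-lack-of-memory property of \cite{CD}.

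Section \ref{sec:model} describes the model and Section \ref{sec:tools} collects the tools. Section \ref{sec:main} contains the main results. Section \ref{sec:appl} treats the usual families of laws and Section \ref{sec:num} gives an example.

\section{Model Assumptions}\label{sec:model}

We follow the notation of \cite{BIL}. After a repair, the system is sane for a time $Y^s$, then damaged for a time $Y^d$, and it would fail at age $Z^d=Y^s+Y^d$. Inspections are planned at ages $D_k=C_1+\dots+C_k$, with $D_0=0$. The first detection of damage, or the failure if it comes first, triggers a perfect repair. A cycle therefore has length
$$X^r=\min(D_{K^r},Z^d),\qquad K^r=\inf\{k\ge1: D_k\ge Y^s\}.$$
Its \emph{record} is $(D_1,\dots,D_{K^r-1};X^r;\ind_{Z^d\le D_{K^r}})$. The \emph{log} at time $t$ consists of the dates and outcomes of the inspections and the dates of the failures in $[0,t]$. It contains the records of the $N^r_t$ completed cycles.

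\begin{hypo}\label{hyp:1}
The cycles are i.i.d. The variables $Y^s,Y^d,C_1,C_2,\dots$ are independent and take values in $(0,\infty)$. The $C_i$ are copies of a variable $C$ with known law and finite mean.
\end{hypo}

\begin{definition}\hfill
\begin{itemize}
\item $F$ and $G$ are the distribution functions of $Y^s$ and $Y^d$. We write $\bar F=1-F$ and $\bar G=1-G$, and $f,g$ for the densities where they exist.
\item $H(y)=\p(C\ge y)$, $\tau=\operatorname{ess\,sup}C\in(0,\infty]$, and $U=\sum_{k\ge0}\p(D_k\in\cdot)$.
\item $C$ is \emph{arithmetic} if $\p(C\in d\mathbb N)=1$ for some $d>0$.
\item $Q(l,y)=\p(Y^s>l,\ Z^d\le l+y)$ and $p(l,y)=F(l+y)-F(l)-Q(l,y)$. When the densities exist, $Q(l,\cdot)$ has density $q(l,y)=\int_0^yf(l+v)g(y-v)\,dv$.
\item Two pairs $(F,G)$ and $(\tilde F,\tilde G)$ are \emph{equivalent} if they give the same law to the record. Quantities attached to the second pair carry a tilde.
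\end{itemize}
\end{definition}

\begin{prop}\label{prop:law}
(i) Given the planned dates, the cycle ends with a failure in $(D_k,D_k+y]$, $y\le C_{k+1}$, with probability $Q(D_k,y)$. It ends with a detection at $D_{k+1}$ with probability $p(D_k,C_{k+1})$.

(ii) If two pairs are equivalent, there is a set $E$ with $U(E^c)=0$ such that $F(l)=\tilde F(l)$ and $Q(l,y)=\tilde Q(l,y)$ for all $l\in E$ and $y<\tau$.
\end{prop}

\begin{proof}
The events in (i) are $\{D_k<Y^s,\,Z^d\le D_k+y\}$ and $\{D_k<Y^s\le D_{k+1}<Z^d\}$. For (ii), the law of the record determines the measures
\begin{align*}
\p(D_k\in dl,\ K^r>k)&=\bar F(l)\,\p(D_k\in dl),\\
\p(D_k\in dl,\ K^r=k+1,\ Z^d\le D_{k+1},\ X^r-D_k\in dy)&=H(y)\,Q(l,dy)\,\p(D_k\in dl).
\end{align*}
Sum over $k$ and divide by $H(y)$, which is positive for $y<\tau$. This gives the equalities for $U$-almost all $l$ and all rational $y<\tau$. Right continuity extends them to all $y<\tau$.
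\end{proof}

By (i), the values of $G$ beyond $\tau$ have no effect on the log, so they cannot be estimated. Our lower bounds hold for more general schedules than those of Hypothesis \ref{hyp:1}.

\begin{definition}
Let $c>0$ and $0\le h\le c/2$. A \emph{policy of tolerance $h$} chooses, at the start of each cycle, a sequence $(C_i)$ in $[c-h,c+h]$. It may use the past and an independent randomization. The new variables $(Y^s,Y^d)$ are independent of the past and of this choice.
\end{definition}

Choosing the $C_i$ during the cycle would add nothing, since all earlier inspections of a running cycle have found the system sane. In the lower bounds, the chosen sequences are included in the log.

\section{Convolution, Smoothing and Testing}\label{sec:tools}

We write $\|\cdot\|_I$ for the supremum norm on $I$, and $*$ for convolution on $[0,\infty)$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants which do not depend on $t$, $h$, the sample size, the bandwidth or the policy.

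\subsection{Renewal measures and convolution equations}

\begin{thm}[Blackwell, see \cite{Asm}]\label{thm:black}
If $C$ is non-arithmetic, then $U((x,x+\varepsilon])\to\varepsilon/\e C$ as $x\to\infty$, for every $\varepsilon>0$.
\end{thm}

\begin{thm}[Titchmarsh \cite{Tit}]\label{thm:tit}
If $u,v\in L^1(0,T)$ and $u*v=0$ a.e.\ on $(0,T)$, then $u=0$ a.e.\ on $(0,T_1)$ and $v=0$ a.e.\ on $(0,T_2)$, for some $T_1,T_2\in[0,T]$ with $T_1+T_2\ge T$.
\end{thm}

\begin{lemma}\label{lem:volt}
The measures $r_0\delta_0+r(x)dx$ on $[0,T]$, with $r_0\ne0$ and $r$ bounded, form a group under convolution. The inverse of $\delta_0+r$ is $\delta_0+r^*$, with $\|r^*\|\le\|r\|e^{T\|r\|}$. If $g$ is Lipschitz and $g(0)>0$, then $\|1*u\|_{[0,T]}\le B\|g*u\|_{[0,T]}$ for all integrable $u$. Here $B$ depends only on $T$ and on upper bounds for $1/g(0)$ and $\|g'\|$.
\end{lemma}

\begin{proof}
Take $r^*=\sum_{j\ge1}(-r)^{*j}$ and use $\|r^{*j}\|\le\|r\|^jT^{j-1}/(j-1)!$. For the last claim, $g=1*\gamma$ with $\gamma=g(0)\delta_0+g'$, so that $1*u=\gamma^{-1}*(g*u)$.
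\end{proof}

\subsection{Kernel smoothing}

Fix $c>0$ and an integer $m\ge2$. Let $\kappa\in C^1(\mathbb R)$ be supported in $[0,1]$, with $\int\kappa=1$ and $\int x^j\kappa(x)dx=0$ for $1\le j<m$. Let $I$ be a closed interval of length between $c$ and $2c$, and let $0<b\le c/2$. For $y\in I$, put $\kappa_y(x)=b^{-1}\kappa(\pm(x-y)/b)$, with the sign $+$ on the left half of $I$ and $-$ on the right half. Then $\kappa_y$ is supported in $I$, and Taylor's formula gives
\begin{equation}\label{eq:bias}
\Big|\int\kappa_y u-u(y)\Big|\lesssim b^m\|u^{(m)}\|_I .
\end{equation}

\begin{lemma}\label{lem:emp}
Let $(V_i,W_i)_{i\le n}$, $n\ge2$, be i.i.d.\ copies of $(V,W)$, with $|V|\le B$.

(i) $\e\sup_x\big|\frac1n\sum_iV_i\ind_{W_i\le x}-\e[V\ind_{W\le x}]\big|\le4B/\sqrt n$.

(ii) If $\p(V\ne0,W\in dx)\le B\,dx$ and $nb\ge\log n$, then, with a constant depending on $B$,
$$\e\sup_{y\in I}\Big|\frac1n\sum_iV_i\kappa_y(W_i)-\e[V\kappa_y(W)]\Big|\lesssim\sqrt{\frac{\log n}{nb}}.$$
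\end{lemma}

\begin{proof}
For (i), symmetrize, order the $W_i$, and apply Doob's $L^2$ inequality to the partial sums with random signs. In (ii), the summands are $O(1/b)$ and have variance $O(1/b)$. By Bernstein's inequality, the expected maximum over a grid of mesh $n^{-3}$ is $\lesssim\sqrt{\log n/(nb)}+\log n/(nb)$. On each half of $I$ the summands are Lipschitz in $y$ with constant $O(b^{-2})=O(n^2)$, so the discretization costs $O(1/n)$.
\end{proof}

\subsection{Distances between logs}

For a fixed schedule, Proposition \ref{prop:law} shows that the $\chi^2$ divergence between the laws of one record is
\begin{equation}\label{eq:chi}
\chi^2=\sum_{k\ge0}\Big[\int_0^{C_{k+1}}\frac{(\tilde q-q)^2}{q}(D_k,y)\,dy+\frac{(\tilde p-p)^2}{p}(D_k,C_{k+1})\Big].
\end{equation}

\begin{lemma}\label{lem:transfer}
Consider pairs with a common value $\bar F(c)>0$, any policy of tolerance $h$, and $n=\lceil2t/(c\bar F(c))\rceil$. Outside an event of probability $O(1/t)$, the first $n$ cycles contain the log at time $t$. For two such pairs, the Kullback divergence between the laws of these $n$ cycles is at most $n\sup\chi^2$. Their squared Hellinger distance is at most $n\sup\mathcal H^2$, where $\mathcal H$ is the Hellinger distance for one record. The suprema are over fixed schedules of tolerance $h$.
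\end{lemma}

\begin{proof}
The first claim follows from $X^r\ge c\ind_{Y^s>c}$ and Chebyshev's inequality. Given the past, the next schedule has the same law under both pairs. The chain rule then gives the second claim, since the Kullback divergence is at most the $\chi^2$ divergence. Integrating out the cycles from the last to the first shows that the Hellinger affinity is at least $(1-\sup\mathcal H^2/2)^n$, which gives the third.
\end{proof}

We shall use the following standard fact \cite[Theorems 2.2 and 2.5]{Tsy}. Take $N+1$ hypotheses at mutual distance at least $2s$. Suppose that their Kullback divergences to the first one are at most $1$ (if $N=1$) or $\frac1{10}\log N$ (if $N\ge2$). Then, under one of them, any estimator has error at least $s$ with probability bounded below by a universal positive constant.

\section{Main Results}\label{sec:main}

\subsection{Identifiability}

We first build a family of pairs which inspections on a lattice cannot distinguish. Let $d>0$, $\omega=2\pi/d$, $0<\lambda<\mu$ and $P(z)=(z+\mu)^2+\omega^2$. Define $F^\theta$ and $g^\theta$ by
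\begin{equation}\label{eq:family}
\bar F^\theta(x)=e^{-\mu x}\Big(1-\frac{\theta\mu}{\omega}\sin\omega x\Big),\qquad
\int_0^\infty e^{-zy}g^\theta(y)\,dy=\frac{\lambda}{z+\lambda}\,\frac{P(z)}{P(z)+\theta z(z+\mu)}.
\end{equation}
For $\theta=0$ these are the exponential laws with rates $\mu$ and $\lambda$. We have $f^\theta=f^0(1+\theta\psi)$, where $\psi(x)=\cos\omega x-\frac\mu\omega\sin\omega x$.

\begin{lemma}\label{lem:family}
For small $|\theta|$, $f^\theta$ and $g^\theta$ are positive probability densities, and $|(g^\theta-g^0)^{(j)}|\lesssim|\theta|g^0$ for each $j\ge0$. Moreover, $g^\theta(0)=\lambda/(1+\theta)$, both $\|F^\theta-F^0\|_{[0,d]}$ and $\|G^\theta-G^0\|_{[0,d]}$ are $\gtrsim|\theta|$, and
\begin{equation}\label{eq:qdiff}
q^\theta(l,y)-q^0(l,y)=\theta e^{-\mu l}\int_0^yf^0(v)\big(\psi(l+v)-\psi(v)\big)g^\theta(y-v)\,dv.
\end{equation}
\end{lemma}

\begin{proof}
The transform in \eqref{eq:family} has simple poles at $-\lambda$, $z_\theta$ and $\bar z_\theta$, with $z_\theta\to-\mu+i\omega$. The residues are analytic in $\theta$, and equal $\lambda,0,0$ at $\theta=0$. Hence
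$$g^\theta(y)=(\lambda+O(\theta))e^{-\lambda y}+\mathrm{Re}\big(O(\theta)e^{z_\theta y}\big),$$
with coefficients independent of $y$. Since $\mathrm{Re}\,z_\theta<-\lambda$, the bounds on the derivatives and the positivity follow. Taking $z=0$ and $z\to\infty$ gives the total mass and $g^\theta(0)$. The bound for $j=1$ then shows that $|g^\theta-g^0|\gtrsim|\theta|$ on a fixed neighbourhood of $0$. This gives the lower bound for $G^\theta-G^0$, and the one for $F^\theta-F^0$ is clear.

The Laplace transform of $f^\theta$ is $\frac{\mu}{z+\mu}\frac{P(z)+\theta z(z+\mu)}{P(z)}$, so $f^\theta*g^\theta=f^0*g^0$. Thus $q^0(l,y)=e^{-\mu l}(f^\theta*g^\theta)(y)$. Subtracting this from the definition of $q^\theta$ gives \eqref{eq:qdiff}.
\end{proof}

\begin{thm}[Identifiability]\label{thm:id}
Under Hypothesis \ref{hyp:1}, the following statements are equivalent.

(i) $C$ is non-arithmetic.

(ii) Whenever $F(x)<1$ and $G(x)>0$ for all $x>0$, every pair equivalent to $(F,G)$ satisfies $\tilde F=F$ on $[0,\infty)$ and $\tilde G=G$ on $[0,\tau)$.
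\end{thm}

\begin{proof}
Suppose that $C\in d\mathbb N$ a.s. For $l\in d\mathbb N$ we have $F^\theta(l)=F^0(l)$, and $q^\theta(l,\cdot)=q^0(l,\cdot)$ by \eqref{eq:qdiff}. By Proposition \ref{prop:law}(i), all the pairs $(F^\theta,G^\theta)$ are equivalent, so (ii) fails.

Suppose now that $C$ is non-arithmetic, and take $E$ from Proposition \ref{prop:law}. Let $0<\varepsilon<y<\tau$. By Theorem \ref{thm:black}, $E$ contains an increasing unbounded sequence with gaps at most $\varepsilon$. Since $F$ has unbounded support, two consecutive terms $l<l'$ satisfy $F(l')>F(l)$. Now
$$\frac{Q(l,y)-Q(l',y-l'+l)}{F(l')-F(l)}=\frac{\int_{(l,l']}G(l+y-s)\,F(ds)}{F(l')-F(l)}\in[G(y-\varepsilon),G(y)].$$
The left side is the same for both pairs. So $\tilde G(y-\varepsilon)\le G(y)$ and $G(y-\varepsilon)\le\tilde G(y)$, and right continuity gives $\tilde G=G$ on $[0,\tau)$.

Fix $l\in E$ and put $u(x)=(F-\tilde F)(l+x)$, so that $u(0)=0$. The equality $Q=\tilde Q$ reads $\int_{[0,y]}u(y-v)G(dv)=0$ for $y<\tau$. Integrating in $y$ gives $\int_0^yu(y-v)G(v)dv=0$. As $G(v)>0$ for $v>0$, Theorem \ref{thm:tit} and right continuity give $F=\tilde F$ on $[l,l+\tau)$. These intervals cover $[0,\infty)$ because, almost surely, all the $D_k$ belong to $E$, their gaps are at most $\tau$, and $D_k\to\infty$.
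\end{proof}

No density is needed here. For instance, it is enough to choose at random between two incommensurable gaps.

We turn to individual pairs when $C=c$ is constant. Call $(F,G)$ \emph{regular} if $F$ has a density, $G$ has a positive Lipschitz density on $[0,c]$, and $G(c)<1$. A regular pair is \emph{identifiable} if every equivalent regular pair has the same $F$, and the same $G$ on $[0,c]$. For $k\ge0$ and $0<x\le c$, put $f_k(x)=f(kc+x)$.

\begin{thm}[Periodic inspections]\label{thm:per}
Let $C=c$ and let $(F,G)$ be regular.

(i) The pair is identifiable if no nonzero Lipschitz function on $[0,c]$ is orthogonal to all the $f_k$. This condition is also necessary if, for some $B$, $\int_0^xf_k\le Bf_k(x)$ for all $k$ and $x$.

(ii) The pair is identifiable if $f>0$ and $f_k/\int_0^cf_k$ tends weakly to $\delta_0$ as $k\to\infty$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:law}, two regular pairs are equivalent if and only if, for all $k$, $f_k*g=\tilde f_k*\tilde g$ on $[0,c]$ and $\int_0^cf_k=\int_0^c\tilde f_k$. Write $g=1*\gamma$ and $\tilde g=1*\tilde\gamma$ as in Lemma \ref{lem:volt}. Put $\rho=\gamma*\tilde\gamma^{-1}$ and $R(x)=\rho([0,x])-1$. Then $R$ is Lipschitz on $[0,c]$, and the two conditions become
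\begin{equation}\label{eq:gauge}
\tilde f_k=\rho*f_k,\qquad\int_0^cf_k(x)R(c-x)\,dx=0\qquad(k\ge0).
\end{equation}
If $R=0$, then $\rho=\delta_0$, so $\tilde f=f$ and $\tilde g=g$ on $[0,c]$. This proves sufficiency in (i).

Conversely, let $R\ne0$ be Lipschitz and satisfy the second condition in \eqref{eq:gauge}. Put $\rho=(1+\varepsilon R(0))\delta_0+\varepsilon R'$, $\tilde f_k=\rho*f_k$ and $\tilde g=\rho^{-1}*g$. For small $\varepsilon>0$, the assumption on $f$ makes every $\tilde f_k$ nonnegative, and $\tilde f_k$ has the same mass as $f_k$. By Lemma \ref{lem:volt}, $\tilde g$ is positive and Lipschitz on $[0,c]$, with integral less than $1$, and $\tilde g\ne g$. Placing its remaining mass beyond $c$ gives a different equivalent regular pair.

For (ii), let $\rho$ come from an equivalent regular pair. The functions $\rho*f_k/\int_0^cf_k$ are probability densities on $[0,c]$. They converge weakly to $\rho$, since $\rho$ is the sum of a multiple of $\delta_0$ and a bounded density. Hence $\rho$ is a probability measure and $R\le0$. As $f_0>0$, \eqref{eq:gauge} forces $R=0$.
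\end{proof}

\subsection{Estimation of the laws}

Let $C$ be uniform on $[c-h,c+h]$, with $0<h\le c/2$. Put $I=[0,c+h/2]$, so that $H\ge1/4$ on $I$, and
$$w(l)=\frac32\Big(1-\frac{(l-c)^2}{h^2}\Big)_+,\qquad a=\frac1{2h}\int w\,dF .$$
We have $\e\,w(C)=1$, $w\le3/2$ and $|w'|\le3/h$. Let $W=Z^d-C_1$. Let $J=1/H(W)$ on the event $\{C_1<Y^s,\ W\le C_2,\ W\in I\}$, and $J=0$ elsewhere. On this event the first inspection finds the system sane and a failure is observed a time $W$ later. For $y\in I$, the variables
$$\zeta=w'(C_1)\ind_{C_1<Y^s},\qquad\xi(y)=J\Big(w(C_1)\kappa_y(W)+w'(C_1)\int_W^\infty\kappa_y\Big)$$
are therefore functions of the record. The next identity separates the two unknown laws.

\begin{lemma}\label{lem:key}
For every pair $(F,G)$, we have $\e\,\zeta=a$ and $\e\,\xi(y)=a\int\kappa_y(x)G(x)\,dx$.
\end{lemma}

\begin{proof}
First, $\e\,\zeta=\frac1{2h}\e\int_0^{Y^s}w'(l)\,dl=a$. Next, $\phi(x)=\int_x^\infty\kappa_y$ vanishes to the right of $I$. Integrating over $C_2$ cancels the factor $1/H(W)$, and integrating over $C_1$ then gives
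$$\e\,\xi(y)=\frac1{2h}\,\e\int_0^{Y^s}\frac{d}{dl}\big[w(l)\phi(Z^d-l)\big]dl=\frac1{2h}\,\e\big[w(Y^s)\phi(Y^d)\big].$$
We conclude by independence, since $\e\,\phi(Y^d)=\int\kappa_yG$.
\end{proof}

From $n$ cycles we therefore estimate $G$ by
\begin{equation}\label{eq:est}
\hat G(y)=\frac{\xi_1(y)+\dots+\xi_n(y)}{\zeta_1+\dots+\zeta_n},
\end{equation}
with the value $0$ if the denominator vanishes.

\begin{definition}
Fix an integer $k_0\ge2$ and put $A=k_0c$. Let $\Theta$ be the set of pairs such that
\begin{itemize}
\item $F\in C^m[0,A]$ and $G\in C^m[0,2c]$, with derivatives of orders $1$ to $m$ bounded by $M$;
\item $f\ge1/M$ on $[c/2,3c/2]$, $g(0)\ge1/M$ and $\e[(Y^s)^2]\le M$.
\end{itemize}
We take $M$ so large that the exponential pair $(F^0,G^0)$ with rates $\mu=1/c$ and $\lambda=1/(2c)$ satisfies these conditions with $M/2$ in place of $M$.
\end{definition}

\begin{thm}[Minimax rate]\label{thm:minimax}
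There are $t_0,B_1,B_2>0$, depending only on $c,m,k_0,M$, such that the following holds for all $t\ge t_0$ and $h\in[0,c/2]$, with $\varrho$ given by \eqref{eq:rate}.

(i) If $C$ is uniform on $[c-h,c+h]$, there are estimators based on the log at time $t$ such that
$$\sup_\Theta\e\big[\|\hat F-F\|_{[0,A]}+\|\hat G-G\|_{[0,c]}\big]\le B_2\,\varrho(t,h).$$

(ii) For every policy of tolerance $h$ and all estimators based on the log at time $t$,
$$\sup_\Theta\e\|\hat F-F\|_{[0,A]}\ge B_1\,\varrho(t,h)\qquad\text{and}\qquad\sup_\Theta\e\|\hat G-G\|_{[0,c]}\ge B_1\,\varrho(t,h).$$
\end{thm}

\begin{rem}
Uniformly consistent estimation is thus possible if and only if $th^2\to\infty$. The vanishing tolerance $h=t^{-1/(4m+2)}$ already gives the best rate. Note also that $F$ is recovered at ages, such as those in $(0,c-h)$, at which no inspection ever takes place.
\end{rem}

\begin{proof}[Proof of (i)]
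If $h\sqrt t\le1$, the estimators equal to $0$ suffice, so assume $h\sqrt t>1$. Let $n=\lfloor t/(2\sqrt M+4c)\rfloor$. Since $X^r\le Y^s+2c$, Chebyshev's inequality gives $\p(N^r_t<n)\lesssim1/t$, and we return $0$ on this event. It remains to build estimators with values in $[0,1]$ from $n$ independent records. Take $b=(\log n/n)^{1/(2m+1)}$.

\emph{Step 1: estimation of $G$.} Let $\bar\xi$ and $\bar\zeta$ be the empirical means. We have $\e|\bar\zeta-a|\le3/(h\sqrt n)$ and
$$\bar\xi(y)=\frac1n\sum_iJ_iw(C_{1,i})\kappa_y(W_i)+\int\kappa_y(x)\Big[\frac1n\sum_iJ_iw'(C_{1,i})\ind_{W_i\le x}\Big]dx .$$
On $\{J\ne0\}$, $W$ has a density bounded by $M$, because $q(l,x)\le\|g\|_I$ for $x\in I$. Apply Lemma \ref{lem:emp}(ii) to the first term and Lemma \ref{lem:emp}(i) to the bracket. With Lemma \ref{lem:key}, \eqref{eq:bias} and $1/M\le a\le M$, we get
$$\e\|\bar\xi-aG\|_I\lesssim b^m+\sqrt{\frac{\log n}{nb}}+\frac1{h\sqrt n}\lesssim\varrho(t,h).$$
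Truncate \eqref{eq:est} to $[0,1]$. Considering separately the cases $\bar\zeta\ge a/2$ and $\bar\zeta<a/2$, we find
$$\|\hat G-G\|_I\le\frac2a\big(\|\bar\xi-aG\|_I+|\bar\zeta-a|\big).$$
Hence $\e\|\hat G-G\|_I\lesssim\varrho(t,h)$.

\emph{Step 2: failure densities.} For $0\le k<k_0$, let $I_k=[kc,(k+1)c]$ and $E_k=\{kc-h/2\le D_k\le kc\}$. The probability $\pi_k$ of $E_k$ is positive and does not depend on $h$. Put
$$s_k(z)=\e\big[q(D_k,z-D_k)\mid E_k\big]\quad(z\in I_k),\qquad
V=\frac{\ind_{E_k}\ind_{D_k<Y^s,\ Z^d\le D_{k+1},\ Z^d\in I_k}}{\pi_kH(Z^d-D_k)},$$
with $0/0=0$. The variable $V$ is observed and bounded by $4/\pi_k$, and $Z^d$ is observed when $V\ne0$. Moreover $\e[V;Z^d\in dz]=s_k(z)dz$ on $I_k$. The derivative of order $m-1$ of $z\mapsto q(l,z-l)$ is
$$\sum_{j=0}^{m-2}g^{(j)}(0)f^{(m-2-j)}(z)+\int_0^{z-l}f(z-v)g^{(m-1)}(v)\,dv .$$
This expression has a bounded derivative, since $m\ge2$. Thus $\|s_k^{(m)}\|_{I_k}\lesssim1$. By \eqref{eq:bias} and Lemma \ref{lem:emp}(ii) on $I_k$, the estimator $\hat s_k(z)=\frac1n\sum_iV_i\kappa_z(Z^d_i)$ satisfies $\e\|\hat s_k-s_k\|_{I_k}\lesssim\varrho(t,h)$.

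\emph{Step 3: stability.} For two pairs of $\Theta$, put $u=F-\tilde F$ and $v=G-\tilde G$. Integration by parts gives
\begin{align*}
(q-\tilde q)(l,z-l)={}&g(0)u(z)-g(z-l)u(l)+\int_l^zu(s)g'(z-s)\,ds\\
&+\tilde f(l)v(z-l)+\int_l^z\tilde f'(s)v(z-s)\,ds .
\end{align*}
Average over $l=D_k$ given $E_k$. For $z\in I_k$ we have $z-l\in I$, and so
$$|u(z)|\lesssim\|s_k-\tilde s_k\|_{I_k}+\|v\|_I+\|u\|_{[0,kc]}+\int_{kc}^z|u| .$$
Gronwall's lemma and induction on $k$ give
\begin{equation}\label{eq:stab}
\|F-\tilde F\|_{[0,A]}\lesssim\|G-\tilde G\|_I+\sum_{k<k_0}\|s_k-\tilde s_k\|_{I_k}.
\end{equation}
The right side is a distance between the vectors $(G,s_0,\dots,s_{k_0-1})$, and the set of such vectors arising from $\Theta$ is separable. In a countable dense subset, choose the first vector whose distance to $(\hat G,\hat s_0,\dots,\hat s_{k_0-1})$ is within $1/n$ of the infimum. Let $\hat F$ be the corresponding distribution function. By Steps 1 and 2 and the triangle inequality, the expected distance from this vector to the true one is $\lesssim\varrho(t,h)$. We conclude with \eqref{eq:stab}.
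\end{proof}

\begin{proof}[Proof of (ii)]
All the pairs used below have $F(c)=F^0(c)$. By Lemma \ref{lem:transfer}, we may work with $n$ cycles, where $n$ has order $t$. Fix a schedule of tolerance $h$, so that $D_k\ge kc/2$ and $|D_k-kc|\le kh$. For $c/4\le y\le3c/2$, both $q^0(l,y)$ and $p^0(l,y)$ are $\gtrsim e^{-\mu l}$. We obtain the two terms of $\varrho$ separately.

\emph{The second term.} Use Lemma \ref{lem:family} with $d=c$. The pair $(F^\theta,G^\theta)$ belongs to $\Theta$ for small $|\theta|$. Since $\psi$ is Lipschitz and $c$-periodic, \eqref{eq:qdiff} and \eqref{eq:family} give
$$|q^\theta-q^0|(D_k,y)\lesssim|\theta|kh\,q^0(D_k,y),\qquad|F^\theta-F^0|(D_k)\lesssim|\theta|kh\,e^{-\mu D_k}.$$
It follows that $|p^\theta-p^0|(D_k,C_{k+1})\lesssim|\theta|(k+1)he^{-\mu D_k}$. By \eqref{eq:chi},
$$\chi^2\lesssim\theta^2h^2\sum_{k\ge0}(k+1)^2e^{-k/2}\lesssim\theta^2h^2 .$$
Take $\theta=\varepsilon\min(1,1/(h\sqrt t))$ with a small constant $\varepsilon$. The Kullback divergence for $n$ cycles is then at most $1$, while both $F$ and $G$ have moved by $\gtrsim\theta$. The bound for two hypotheses applies.

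\emph{The first term.} Fix a smooth function $\varphi\ge0$, $\varphi\ne0$, with compact support in $(0,1)$. Let $b=(\log n/n)^{1/(2m+1)}$, $N=\lfloor c/(4b)\rfloor$ and
$$u_j(x)=\varepsilon b^m\varphi\big((x-c/4)/b-j+1\big),\qquad1\le j\le N .$$
These functions have disjoint supports in $(c/4,c/2)$. For small $\varepsilon$, the pairs $(F^0,G^0+u_j)$ and $(F^0+u_j,G^0)$ belong to $\Theta$. For the first of them,
$$(\tilde q-q^0)(l,y)=\mu e^{-\mu l}(u_j-f^0*u_j)(y),\qquad(\tilde p-p^0)(l,y)=-e^{-\mu l}(f^0*u_j)(y).$$
For the second, only $k=0$ contributes to \eqref{eq:chi}, and the two differences are $\lambda(u_j-g^0*u_j)(y)$ and $-(g^0*u_j)(C_1)$. In both cases $\tilde q=q^0$ for $y<c/4$. Hence $\chi^2\lesssim\int u_j^2\lesssim\varepsilon^2b^{2m+1}$, and $n\chi^2\le\frac1{10}\log N$ for small $\varepsilon$ and large $t$. In each family the hypotheses, together with $(F^0,G^0)$, are at mutual distance $\gtrsim b^m$. The bound for many hypotheses completes the proof.
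\end{proof}

The next result gives confidence intervals, whichever term of the rate dominates.

\begin{thm}[CLT]\label{thm:clt}
Let $(F,G)\in\Theta$, assume that $F$ has a positive continuous density on $(0,\infty)$, and fix $y\in(0,c]$. Let $C$ be uniform on $[c-h,c+h]$. Let $h\in(0,c/2]$ and $b$ depend on $t$, with $th^2\to\infty$, $tb\to\infty$ and $tb^{2m+1}\to0$. Define $\hat G_t(y)$ by \eqref{eq:est} with $n=N^r_t$, and put
$$\hat\sigma_t^2=\sum_{i\le N^r_t}\big(\xi_i(y)-\hat G_t(y)\zeta_i\big)^2\Big/\Big(\sum_{i\le N^r_t}\zeta_i\Big)^2.$$
Then $(\hat G_t(y)-G(y))/\hat\sigma_t$ converges in law to $\mathcal N(0,1)$.
\end{thm}

\begin{proof}
Let $\eta=\xi(y)-G(y)\zeta$ and $v^2=\e\,\eta^2$. On $\{Y^s>3c\}$ we have $\eta=-G(y)w'(C_1)$. As $G(y)>0$, this gives $v\gtrsim1/h$. For $l\in[c/2,3c/2]$ and $x$ near $y$, $q(l,x)$ is bounded above and away from $0$. So $Jw(C_1)\kappa_y(W)$ has a second moment of order $1/b$, while the rest of $\eta$ is $O(1/h)$. Therefore $v$ has order $h^{-1}+b^{-1/2}$. Using also Lemma \ref{lem:key} and \eqref{eq:bias}, we obtain
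$$|\eta|/v\lesssim b^{-1/2}=o(\sqrt t),\qquad\sqrt t\,|\e\,\eta|/v\lesssim\sqrt{tb^{2m+1}}\to0 .$$
Let $n_t=\lfloor t/\e X^r\rfloor$. By Lindeberg's theorem, $\sum_{i\le n_t}\eta_i/(v\sqrt{n_t})$ tends in law to $\mathcal N(0,1)$. Since $Y^s\le X^r\le Y^s+2c$, Chebyshev's inequality gives $N^r_t/n_t\to1$ in probability. As in \cite{Ren}, Kolmogorov's maximal inequality allows us to stop the sum at $N^r_t$ instead of $n_t$.

The variables $\eta^2/v^2$ and $\zeta/a$ have mean $1$ and variance $o(t)$. The same inequality shows that their sums up to $N^r_t$, divided by $n_t$, tend to $1$ in probability. Hence $a\sqrt{n_t}(\hat G_t(y)-G(y))/v$ tends in law to $\mathcal N(0,1)$, and in particular $\hat G_t(y)\to G(y)$ in probability. Since $|\zeta|\lesssim v$, it follows that $a\sqrt{n_t}\,\hat\sigma_t/v\to1$ in probability.
\end{proof}

\section{Applications}\label{sec:appl}

\begin{hypo}\label{hyp:2}
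The true law of $Y^s$ is gamma with shape $\beta$, Weibull with shape $\beta$, or lognormal.
\end{hypo}

This hypothesis concerns only the true law. The competing pairs are not parametric.

\subsection{Identifiability under periodic inspections}

\begin{thm}\label{thm:families}
Let $C=c$, and let $(F,G)$ be a regular pair satisfying Hypothesis \ref{hyp:2}. In the gamma case, the pair is identifiable if and only if $\beta$ is not an integer. In the Weibull case, it is identifiable if and only if $\beta\ne1$. In the lognormal case, it is always identifiable.
\end{thm}

\begin{proof}
Suppose that $f(x)\propto x^{\beta-1}e^{-\mu x}$ with $\beta$ an integer, which includes the exponential law. The $f_k$ span a finite-dimensional space, so some nonzero polynomial is orthogonal to all of them. Also $\int_0^xf_k\le ce^{\mu c}f_k(x)$. By Theorem \ref{thm:per}(i), the pair is not identifiable.

For a Weibull law with $\beta>1$, $\bar F(kc+x)/\bar F(kc)\to0$ for every $x>0$, and Theorem \ref{thm:per}(ii) applies.

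In the remaining cases, $f(x)=e^{-\mu x}\phi(x)$ with $\mu\ge0$, where for each $j\ge0$
\begin{equation}\label{eq:slow}
\phi^{(j)}(x)\ne0\ \text{ for large }x,\qquad\phi^{(j+1)}(x)/\phi^{(j)}(x)\to0\ \text{ as }x\to\infty.
\end{equation}
For a gamma law with non-integer shape, take $\phi\propto x^{\beta-1}$. For a Weibull law with $\beta<1$ or a lognormal law, take $\mu=0$. Indeed, $\ell=f'/f$ then satisfies $\ell\to0$, $x\ell(x)\to-\infty$ and $\ell^{(i)}=O(|\ell|x^{-i})$. Thus $\ell^{(i)}=o(|\ell|^{i+1})$ for $i\ge1$, and $f^{(j)}\sim\ell^jf$.

Let $R\ne0$ be continuous on $[0,c]$. By Weierstrass' theorem, there is a smallest $j$ such that $\alpha=\int_0^cx^je^{-\mu x}R(x)dx\ne0$. By \eqref{eq:slow}, $\phi^{(j)}(kc+x)/\phi^{(j)}(kc)\to1$ uniformly on $[0,c]$. Taylor's formula gives
$$\int_0^cf_kR=e^{-\mu kc}\,\frac{\phi^{(j)}(kc)}{j!}\,(\alpha+o(1)),$$
which is nonzero for large $k$. We conclude with Theorem \ref{thm:per}(i).
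\end{proof}

\subsection{A local lower bound}

The positive part of Theorem \ref{thm:families} relies on very long cycles, which are rarely seen. The next theorem shows that it brings no polynomial gain in the rate.

\begin{thm}\label{thm:local}
Assume Hypothesis \ref{hyp:2}. Let $G\in C^m[0,2c]$, with $g>0$ on $[0,2c]$ and $G(2c)<1$. Let $\delta>0$ and $h=h_t\in[0,c/2]$. There are pairs $(\tilde F_t,\tilde G_t)$ with the following properties as $t\to\infty$.

(i) $\tilde F_t-F$ on $[0,\infty)$ and $\tilde G_t-G$ on $[0,2c]$ tend uniformly to $0$, with their first $m$ derivatives.

(ii) For large $t$, both $\|\tilde F_t-F\|_{[0,2c]}$ and $\|\tilde G_t-G\|_{[0,c]}$ are at least $t^{-\delta}\min(1,1/(h\sqrt t))$.

(iii) The total variation distance between the laws of the log at time $t$ under $(F,G)$ and $(\tilde F_t,\tilde G_t)$ tends to $0$, uniformly over policies of tolerance $h$.
\end{thm}

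The proof is given in Appendix \ref{app}. For $h=0$, the theorem says that no estimator has a polynomial rate uniformly on a $C^m$ neighbourhood of $(F,G)$, even when this pair is identifiable.

\section{Numerical example}\label{sec:num}

We take the exponential example of \cite{BIL} and use the period as unit of time, so that $c=1$, $\mu=1$ and $\lambda=1/2$.

\subsection{Deterministic inspections}

Inverting \eqref{eq:family} with $d=1$ gives, after rounding,
\begin{align*}
g^{-1/3}(y)&=0.499\,e^{-y/2}+e^{-5y/4}\,(0.251\cos7.69y-0.024\sin7.69y),\\
g^{1/2}(y)&=0.502\,e^{-y/2}-e^{-5y/6}\,(0.168\cos5.13y-0.011\sin5.13y).
\end{align*}
In each line the first term dominates, so these functions are positive. So are $f^{-1/3}$ and $f^{1/2}$. The three systems of Table \ref{tab} therefore produce logs with exactly the same law.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\theta$ & $F^\theta(1/4)$ & $G^\theta(1/4)$ & $g^\theta(0)$\\
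\hline
$-1/3$ & 0.180 & 0.142 & $3/4$\\
$0$ (exponential laws) & 0.221 & 0.118 & $1/2$\\
$1/2$ & 0.283 & 0.090 & $1/3$\\
\hline
\end{tabular}
\caption{Three systems which inspections of period $1$ cannot distinguish}\label{tab}
\end{table}

The difference matters for decisions. With a new period $c'$, the probability that a cycle ends with a failure is equivalent to $g(0)c'/2$ as $c'\to0$. The first and third systems give predictions whose ratio tends to $9/4$.

\subsection{Random inspections}

For $C$ uniform on $[1-h,1+h]$, we have $\e\,e^{-sC}=e^{-s}\sinh(sh)/(sh)=e^{-s}(1+O(h^2))$. By the formulas of \cite{BIL} for exponential laws, the long-run frequencies of repairs, failures and inspections differ from their periodic values by $O(h^2)$. For $m=2$, the choice $h=t^{-1/10}$ changes these frequencies by $O(t^{-1/5})$, and it allows both laws to be estimated at the optimal rate $(\log t/t)^{2/5}$.

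\section{Conclusion}

With periodic inspections, precise estimates of the two transition laws rest on the parametric form chosen for them. A small randomization of the dates removes the need for this choice, and \eqref{eq:rate} says how much randomization is required. We have assumed that inspections and repairs are perfect and that the smoothness $m$ is known. Imperfect inspections and adaptation to $m$ are not treated here.

\appendix
\section{Proof of Theorem \ref{thm:local}}\label{app}

Write $x\preceq x'$ if $x\le t^{o(1)}x'$, uniformly in all the variables other than $t$. Let $L\ge3$ be the smallest integer such that $\bar F((L-1)c)\le t^{-2}$. In the gamma, Weibull and lognormal cases, $L$ is respectively $O(\log t)$, $O((\log t)^{1/\beta})$ and $\exp O(\sqrt{\log t})$. In each case $L\preceq1$, and $|f'/f|=o(\log t)$ uniformly on $[c/2,(L+2)c]$. On this interval we therefore have
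\begin{equation}\label{eq:harnack}
|f'|\preceq f,\qquad f(x)\preceq f(x')\quad\text{if }|x-x'|\le3c .
\end{equation}
In each case we also have $F\lesssim f$ on $(0,c]$. Put $\varepsilon=t^{-\delta/2}\min(1,1/(h\sqrt t))$.

\emph{Construction.} Let $N=(m+1)L+1$ and $R(x)=\sum_{i=1}^N\alpha_i\varphi(Nx/c-i+1)$, with $\varphi$ as in the proof of Theorem \ref{thm:minimax}. The $N-1$ linear equations
$$(f_k*R^{(j)})(c)=0,\qquad0\le j\le m,\quad0\le k<L,$$
have a nonzero solution $(\alpha_i)$. Normalize it by $\max_{j\le m}\|R^{(j)}\|=\varepsilon$. Define $u(kc+x)=(f_k*R)(x)$ for $k<L$ and $x\in[0,c]$, and $u=0$ beyond $Lc$. Then $u$ is $C^m$ and vanishes at the multiples of $c$. For $j\le m$ we have $|u^{(j)}(kc+x)|\le\varepsilon\int_0^xf_k$, so that
\begin{equation}\label{eq:u}
|u^{(j)}|\le\varepsilon,\qquad|u^{(j)}|\preceq\varepsilon f .
\end{equation}
Thus $\tilde F=F+u$ is a distribution function for large $t$.

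On $[0,2c]$, put $\tilde g=(\delta_0+R')^{-1}*g$, which is bounded by Lemma \ref{lem:volt}. Then $G-\tilde G=R*\tilde g$, and its derivatives of orders $0$ to $m$ are $O(\varepsilon)$. So $\tilde g>0$ and $\tilde G(2c)<1$ for large $t$, and we place the remaining mass beyond $2c$. This proves (i). Since $\tilde f_k=(\delta_0+R')*f_k$ for $k<L$, the difference $\Delta=\tilde q-q$ satisfies
\begin{equation}\label{eq:zero}
\Delta(kc,y)=0\qquad(k<L,\ y\le c).
\end{equation}

\emph{Separation.} The bumps are disjoint, so $\|1*R\|_{[0,c]}\gtrsim\max_i|\alpha_i|/N\gtrsim\varepsilon N^{-m-1}$. Apply Lemma \ref{lem:volt} to $\tilde g*R=G-\tilde G$ and to $f_1*R=u(c+\cdot)$. Both have norm $\gtrsim\varepsilon N^{-m-1}$ on $[0,c]$. As $N\preceq1$, this proves (ii).

\emph{Likelihood ratio.} Fix a schedule of tolerance $h$ and an index $k$ such that $l=D_k\le(L-1)c$. Then $k\le2L$. We claim that
\begin{equation}\label{eq:ratio}
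|\Delta(l,y)|\preceq\varepsilon h\,q(l,y)\quad(y\le c+h),\qquad|\tilde p-p|(l,C_{k+1})\preceq\varepsilon h\,p(l,C_{k+1}).
\end{equation}
We use the formula
$$\Delta(l,y)=\int_0^y\big[u'(l+v)\tilde g(y-v)+f(l+v)(\tilde g-g)(y-v)\big]dv,$$
in which $(\tilde g-g)(0)=0$. If $k=0$, then $\partial_y\Delta(0,y)=O(\varepsilon)$, and $q(0,y)\gtrsim1$ for $c\le y\le2c$. The first bound then follows from \eqref{eq:zero}.

If $k\ge1$, choose $1\le j<L$ with $|l-jc|\le\min(c/2,kh)$. For $l'$ between $l$ and $jc$, \eqref{eq:harnack} and \eqref{eq:u} give
$$|\partial_l\Delta(l',y)|\preceq\varepsilon f(l)y,\qquad|\partial_y\Delta(l',y)|\preceq\varepsilon f(l),\qquad f(l)y\preceq q(l,y).$$
Starting from $\Delta(jc,\min(y,c))=0$, we get
$$|\Delta(l,y)|\preceq\varepsilon f(l)\big(hy+(y-c)_+\big)\preceq\varepsilon h\,q(l,y),$$
which is the first bound.

For the second, put $\nu_k=F(D_{k+1})-F(D_k)$. The function $u$ vanishes at the multiples of $c$, and each of $D_k$ and $D_{k+1}$ is within $(k+1)h$ of such a multiple. So \eqref{eq:harnack} and \eqref{eq:u} give $|u(D_k)|+|u(D_{k+1})|\preceq\varepsilon h\nu_k$. The first bound gives $|\tilde Q-Q|(l,C_{k+1})\preceq\varepsilon h\nu_k$. Since $p(l,C_{k+1})\ge\bar G(2c)\nu_k$, \eqref{eq:ratio} is proved.

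The records not covered by \eqref{eq:ratio} have $Y^s>(L-1)c$. This event has probability at most $t^{-2}$ under both pairs. Hence, uniformly in the schedule,
$$\mathcal H^2\le t^{o(1)}\varepsilon^2h^2+2t^{-2}\le t^{-1-\delta+o(1)}+2t^{-2}=o(1/t).$$
The total variation distance is at most the Hellinger distance, so Lemma \ref{lem:transfer} gives (iii). \qed

\end{document}
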